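# DIMENSION-FREE TRADE-OFF BOUNDS FOR APPROXIMATE PROPER EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feasible point of a vector optimization problem is called $(\delta,M)$-proper if the gain obtained by leaving it never exceeds $\delta$ plus $M$ times the loss. For $m$ bounded criteria, weighted sums provide such points with $M=m-1$, and this order cannot be improved for general convex problems. We prove that the dependence on $m$ disappears for convex Lipschitz problems on bounded convex subsets of a superreflexive space. The objective space may be any real linear space, without topology, ordered by a solid, pointed and vectorially closed convex cone. For convex $1$-Lipschitz problems in the unit ball of an infinite-dimensional Hilbert space, the least universal bound satisfies $c\,\delta^{-1}\le\log M\le C\,\delta^{-1}\sqrt{\log(1/\delta)}$ for small $\delta$. In infinite-dimensional $L^p$ spaces, $1<p<\infty$, the same estimates hold with $\delta^{-\max\{p,2\}/2}$ in place of $\delta^{-1}$. The lower bounds are realized with finitely many variables and criteria.

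**Key words:** *vector optimization, approximate proper efficiency, trade-off bound, Gerstewitz's function, vectorial closure, uniform convexity*

**Mathematics Subject Classification:** *90C29, 90C48, 90C25, 46B20*

## 1 Introduction

Proper efficiency is meant to exclude decisions at which a large improvement of one criterion can be bought with an almost invisible deterioration of the others. In Geoffrion's definition [8], the ratio of gain to loss is bounded by some constant $M$. The size of this constant matters in practice, since a decision maker can hardly distinguish an enormous trade-off from an unbounded one. This paper studies how small $M$ can be made when a tolerance is allowed and the number of criteria is arbitrary.

Approximate solutions of vector problems go back to Kutateladze [12], and an approximate form of Geoffrion's notion was given by Li and Wang [13]. Kiyani and Soleimani-damaneh [11], following Adán and Novo [1], studied approximate proper efficiency in real linear spaces without topology. Their motives were that approximate solutions exist under weak assumptions, that they suit large-scale problems, and that their degree of accuracy should be known. These motives lead to further questions. Can one point be approximately proper for all tolerance vectors above a given size? Must its trade-offs deteriorate as the number of criteria grows? If not, how do they depend on the accuracy?

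The usual route to such points is a strictly positive functional. With $m$ criteria and weights $l_i>0$, a weighted sum gives the trade-off bound $(m-1)\max_{i,j}l_i/l_j$ [8]. The same bound appears in the theory of approximate solutions with preset trade-offs [10, 17]. It gives nothing for infinitely many criteria, a case studied by Engau [5]. The sufficient condition for approximate Benson proper efficiency in [11, Theorem 4.4] also needs a strictly positive functional, and many solid cones have none. The density theorems for super efficient points [3] and the recent existence results for Henig proper points [7] rely on a bounded base of the ordering cone.

We show that the geometry of the decision space can replace these assumptions on the cone. Let the ordering cone be solid, pointed and vectorially closed, and measure gains and losses by Gerstewitz's function. Theorem 4.3 concerns convex problems whose feasible set carries a bounded auxiliary function that is uniformly convex with respect to the losses. It provides a point at which

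$$\text{gain}\le\delta+M\cdot\text{loss},$$

where $M$ depends only on $\delta$ and the modulus of the auxiliary function. The theorem involves no topology, and it applies to all convex Lipschitz problems on bounded convex subsets of superreflexive spaces. The bound is exponential in a power of $1/\delta$. Theorem 4.5 shows that this is unavoidable and that the power is optimal. In particular, for convex $1$-Lipschitz problems in the unit ball of an infinite-dimensional Hilbert space, the least universal bound is $\exp(\delta^{-1+o(1)})$. To our knowledge, neither the existence of this bound nor its growth has been established in the literature.

Section 2 collects notation and known results. Section 3 defines $(\delta,M)$-proper solutions and relates them to Benson proper efficiency and scalarization. Section 4 proves the upper and lower bounds and draws the consequences for Banach spaces.

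## 2 Preliminaries

Throughout, $X$ and $Y$ are real linear spaces. The algebraic interior of $A\subseteq Y$ is denoted by $cor(A)$. The vectorial closure $vcl(A)$ consists of the points $b$ for which there exist $u\in Y$ and nonnegative numbers $\lambda_n\to0$ with $b+\lambda_nu\in A$.

We always assume that $K\subseteq Y$ is a nontrivial pointed convex cone which is solid ($cor(K)\neq\emptyset$) and vectorially closed ($vcl(K)=K$). We write $y\le y'$ for $y'-y\in K$, and fix $e\in cor(K)$. Let $K^+$ be the set of linear functionals that are nonnegative on $K$, and put $B=\{l\in K^+:l(e)=1\}$. By [11, Proposition 4.9], Gerstewitz's function satisfies

$$h(y):=\min\{t\in\mathbb R:\ y\le te\}=\sup\{l(y):\ l\in B\}.\tag{2.1}$$

Thus $h$ is sublinear and monotone. Since $K$ is pointed, $h>0$ on $K\setminus\{0\}$.

The following form of the Hahn–Banach theorem is due to Mazur and Orlicz [15].

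**Theorem 2.1.** *If $P$ is a sublinear functional on $Y$ and $C\subseteq Y$ is nonempty and convex, then there is a linear functional $u\le P$ with $\inf_Cu=\inf_CP$.*

A normed space $W$ *embeds in* a normed space $X$ *with distortion $D$* if there is a linear map $J:W\to X$ with $\|w\|/D\le\|Jw\|\le\|w\|$. For $q\ge2$ and $\Lambda>0$, we will use the inequality

$$\Big\|\frac{x+y}2\Big\|^q+\Big(\frac{\|x-y\|}{\Lambda}\Big)^q\le\frac{\|x\|^q+\|y\|^q}2\qquad\forall x,y.\tag{2.2}$$

The four parts of the next theorem can be found in [2], [16], [4] and [14, Section 1.f], respectively.

**Theorem 2.2.** (i) *In $L^p$, (2.2) holds with $(q,\Lambda)=(p,2)$ if $2\le p<\infty$, and with $(q,\Lambda)=(2,2/\sqrt{p-1})$ if $1<p\le2$.*

(ii) *Every superreflexive Banach space has an equivalent norm satisfying (2.2) for some $q$ and $\Lambda$.*

(iii) *Every $\ell_2^n$ embeds with distortion $2$ in every infinite-dimensional Banach space.*

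(iv) *If a Banach lattice is not superreflexive, then all the spaces $\ell_1^n$ embed in it with a common distortion.*

A *tournament* is a finite set $V$ in which, of any two distinct elements, exactly one *beats* the other. No element beats itself. We denote by $I(w)$ the set of elements not beaten by $w$, so that $w\in I(w)$. Part (i) below is due to Erdős [6]; we include the short argument.

**Lemma 2.3.** (i) *For each $n$ there is a tournament in which, for every set of at most $n$ elements, some element beats all members of that set.*

(ii) *Let $\mu$ be a finite nonnegative measure on a tournament and let $\kappa>0$. Then the set $G=\{w:\mu(I(w))<\kappa\}$ satisfies $\mu(G)\le2\kappa$.*

*Proof.* (i) Orient the pairs of an $N$-element set independently and uniformly at random. The property fails with probability at most $\binom Nn(1-2^{-n})^{N-n}$, which tends to zero as $N\to\infty$.

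(ii) For all $w,w'$ we have $w'\in I(w)$ or $w\in I(w')$. Hence

$$\mu(G)^2\le2\sum_{w\in G}\mu(\{w\})\,\mu(I(w))\le2\kappa\,\mu(G).\qquad\square$$

## 3 Approximate Proper Efficiency

Let $\Omega\subseteq X$ be nonempty and let $f:\Omega\to Y$. Consider the problem

$$\text{(VOP)}\qquad K-Min\,\{f(x):x\in\Omega\}.$$

We call (VOP) *convex* if $\Omega$ is convex and $f(tx+(1-t)y)\le tf(x)+(1-t)f(y)$ for all $x,y\in\Omega$ and $t\in[0,1]$. Put

$$d(x,y)=\max\{h(f(y)-f(x)),\,0\}.$$

When $x$ is replaced by $y$, the number $d(x,y)$ is the *loss* and $d(y,x)$ is the *gain*. We have $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. In a convex problem, $d(x,\cdot)$ is convex.

**Definition 3.1.** Let $\delta,M\ge0$. A point $x_0\in\Omega$ is called a *$(\delta,M)$-proper solution* of (VOP) if

$$d(x,x_0)\le\delta+M\,d(x_0,x)\qquad\forall x\in\Omega.$$

By the *Pareto case* we mean $Y=\mathbb R^m$, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. There the definition reads

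$$f_i(x_0)-f_i(x)\le\delta+M\max_j\big(f_j(x)-f_j(x_0)\big)^+\qquad\forall x\in\Omega,\ \forall i.$$

For $\delta=0$ this is Geoffrion's condition with constant $M$.

**Note:** The approximate notions in [13, 17], with tolerance vector $\delta e$, subtract $\delta$ from the gain and also add it to the loss. Definition 3.1 does only the former, and is therefore stronger. However large $M$ is, it forbids a gain above $\delta$ at no loss.

Following [11], for $\epsilon\in K\setminus\{0\}$, a point $x_0\in\Omega$ is an $\epsilon$-Benson vectorial proper efficient solution ($\epsilon$-BeV) if

$$vcl\big(cone(f(\Omega)-f(x_0)+K+\epsilon)\big)\cap(-K)=\{0\}.$$

The next proposition shows that a $(\delta,M)$-proper solution has this property simultaneously for all tolerances of size greater than $\delta$, including those on the boundary of $K$.

**Proposition 3.2.** *If $x_0$ is $(\delta,M)$-proper, then $x_0$ is $\epsilon$-BeV for every $\epsilon\in K$ with $h(\epsilon)>\delta$.*

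*Proof.* Let $b\in K$, and suppose that $-b$ belongs to the above vectorial closure. Since $u\le|h(u)|e$ for every $u\in Y$, there are $x_n\in\Omega$, $t_n\ge0$ and nonnegative numbers $\lambda_n\to0$ such that

$$t_n\big(f(x_n)-f(x_0)+\epsilon\big)\le-b+\lambda_ne.$$

This gives $t_nd(x_0,x_n)\le\lambda_n$. It also gives

$$\max\{t_nh(\epsilon),h(b)\}\le h(t_n\epsilon+b)\le t_nd(x_n,x_0)+\lambda_n\le t_n\delta+(M+1)\lambda_n.$$

As $h(\epsilon)>\delta$, we get $t_n\to0$. Hence $h(b)\le0$, and so $b=0$. $\square$

For convex problems, these solutions have a scalar characterization that needs no strictly positive functional. Recall that $x_0$ is a $\delta$-minimum of a real function $g$ on $\Omega$ if $g(x_0)\le g(x)+\delta$ for all $x\in\Omega$.

**Theorem 3.3.** *Let (VOP) be convex. Then $x_0\in\Omega$ is $(\delta,M)$-proper if and only if for each $l\in B$ there exists $l'\in K^+$, with $l'(e)\le M$, such that $x_0$ is a $\delta$-minimum of $(l+l')\circ f$ on $\Omega$.*

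*Proof.* If $l'$ has the stated properties, then

$$l(f(x_0)-f(x))\le\delta+l'(f(x)-f(x_0))\le\delta+Md(x_0,x).$$

Taking the supremum over $l\in B$ and using (2.1) proves sufficiency.

Conversely, let $x_0$ be $(\delta,M)$-proper and let $l\in B$. The functional $P(y)=l(y)+M\max\{h(y),0\}$ is sublinear and monotone. It is at least $-\delta$ on the convex set $C=f(\Omega)-f(x_0)+K$. By Theorem 2.1 there is a linear $u\le P$ with $u\ge-\delta$ on $C$. Put $l'=u-l$. Then $l'\le M\max\{h,0\}$, which implies $l'\in K^+$ and $l'(e)\le M$. $\square$

In the Pareto case, every $\delta$-minimum of $f_1+\dots+f_m$ is $(\delta,m-1)$-proper. The following example shows that boundedness and convexity alone allow no better order.

**Example 3.4.** In the Pareto case, let $f$ be the identity on

$$G_m=\Big\{y\in[0,1]^m:\ \sum_jy_j=m/2\Big\}.$$

Given $y\in G_m$, choose $i$ with $y_i\ge1/2$, and let $b_i$ be the $i$-th unit vector. The point $y'=y-\frac12b_i+\frac1m(e-y)$ lies in $G_m$. It satisfies $d(y,y')\le1/m$ and $d(y',y)\ge1/2-1/m$. Thus a $(1/4,M)$-proper solution can exist only if $M\ge m/4-1$.

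## 4 Trade-off Bounds

This section contains the main results. Its first part establishes the upper bound under an algebraic hypothesis.

**Definition 4.1.** Let $q\ge2$ and $\Lambda>0$. A convex problem (VOP) is called *$(q,\Lambda)$-regular* if there is a function $\omega:\Omega\to[0,1]$ such that

$$\omega\Big(\frac{x+y}2\Big)+\Big(\frac{d(x,y)}\Lambda\Big)^q\le\frac{\omega(x)+\omega(y)}2\qquad\forall x,y\in\Omega.\tag{4.1}$$

The function $\omega$ is only auxiliary. No strict convexity is required of $f$ or $\Omega$. Notice that (4.1) implies $d\le\Lambda$.

For $x\in\Omega$ and $t>0$, define

$$S(x,t)=\{y\in\Omega:d(x,y)\le t\},\qquad E(x,t)=\inf_{S(x,t)}\omega.$$

The set $S(x,t)$ is convex and contains $x$. Write $(y,t')\preceq(x,t)$ if $d(x,y)+t'\le t$. This relation is transitive, and it implies

$$S(y,t')\subseteq S(x,t),\qquad E(y,t')\ge E(x,t).$$

The next lemma finds a point $c$ that can be reached with a small loss from every point of a certain set $S(x,\theta T)$. Its proof is an energy increment argument of the kind familiar from regularity lemmas.

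**Lemma 4.2.** *Let (VOP) be $(q,1)$-regular, and let $u\in\Omega$, $t>0$, $\Delta>0$ and $0<\theta\le1/2$. There exist a pair $(x,T)\preceq(u,t)$ and a point $c\in S(x,T)$ such that*

$$\log(t/T)\le\frac2\Delta\big(E(x,T)-E(u,t)\big)\tag{4.2}$$

*and*

$$d(y,c)\le T+(2\theta\Delta)^{1/q}\qquad\forall y\in S(x,\theta T).\tag{4.3}$$

*Proof.* Start with $(x,T)=(u,t)$. Whenever some $y\in S(x,\theta T)$ satisfies

$$E(y,(1-\theta)T)>E(x,T)+\theta\Delta,$$

replace $(x,T)$ by the pair $(y,(1-\theta)T)\preceq(x,T)$. Since $0\le E\le1$, the process stops. Each replacement raises $E$ by more than $\theta\Delta$ and lowers $\log T$ by $-\log(1-\theta)\le2\theta$. Hence the final pair satisfies (4.2).

Choose $c\in S(x,T)$ with $\omega(c)\le E(x,T)+\theta\Delta$, and let $y\in S(x,\theta T)$. Since the process has stopped, there exists

$$c'\in S(y,(1-\theta)T)\subseteq S(x,T)\quad\text{with}\quad\omega(c')\le E(x,T)+2\theta\Delta.$$

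The midpoint of $c$ and $c'$ belongs to $S(x,T)$, so $\omega$ is at least $E(x,T)$ there. By (4.1), $d(c',c)^q\le2\theta\Delta$. Now (4.3) follows from $d(y,c)\le d(y,c')+d(c',c)$. $\square$

To obtain a proper solution, we apply the lemma at successively smaller scales and move a little towards $c$ each time. The step sizes are those of the Frank–Wolfe method.

**Theorem 4.3.** *Let (VOP) be convex and $(q,\Lambda)$-regular, and let $0<\delta\le\Lambda$. Put*

$$A=(6\Lambda/\delta)^{q/2},\qquad M=\exp\big(18A\sqrt{\log A}\big).$$

*For every $\bar x\in\Omega$ there exists a $(\delta,M)$-proper solution $x_0$ with $f(x_0)\le f(\bar x)+\delta e$.*

*Proof.* Dividing $f$ and $\delta$ by $\Lambda$, we may assume that $\Lambda=1$. Then $d\le1$ and $A\ge6/\delta\ge6$. Set

$$N=\Big\lceil\frac{6A}{\sqrt{\log A}}\Big\rceil,\qquad\Delta=\frac N{8A^2}.$$

We have $14\le6\sqrt A\le N\le7A/\sqrt{\log A}\le A^2$. Consequently,

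$$N(N-1)\ge21A\ge126/\delta,\qquad(8\Delta/N)^{1/q}=\delta/6.\tag{4.4}$$

Put $(u_7,t_7)=(\bar x,\delta/4)$. For $s=8,\dots,N$, apply Lemma 4.2 to $(u_{s-1},t_{s-1})$ with $\theta=4/s$. Denote the outcome by $(x_s,T_s)$ and $c_s$, and define

$$u_s=\Big(1-\frac2s\Big)x_s+\frac2s\,c_s,\qquad t_s=\frac{2T_s}s.$$

By convexity, $d(x_s,u_s)\le2T_s/s$. Therefore

$$(u_s,t_s)\preceq(x_s,4T_s/s)\preceq(x_s,T_s)\preceq(u_{s-1},t_{s-1}).\tag{4.5}$$

Also $t_s\le t_{s-1}/4$, so $\sum_{s=7}^Nt_s\le\delta/3$. We take $x_0=u_N$. By (4.5), $d(\bar x,x_0)\le\delta/4$, and hence $f(x_0)\le f(\bar x)+\delta e$.

We first show that $t_N\ge1/M$. By (4.2) and (4.5),

$$\log(t_{s-1}/t_s)\le\frac2\Delta\big(E(u_s,t_s)-E(u_{s-1},t_{s-1})\big)+\log N.$$

The differences of $E$ add up to at most $1$. Thus

$$\log\frac1{t_N}\le\log\frac4\delta+\frac{16A^2}N+N\log N\le\Big(1+\frac83+14\Big)A\sqrt{\log A}\le\log M.$$

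Now let $y\in S(x_0,t_N)$, and put $\rho_s=d(y,u_s)$. By (4.5), $y\in S(x_s,4T_s/s)$ for every $s=8,\dots,N$. The triangle inequality and (4.3) give

$$d(y,x_s)\le\rho_{s-1}+t_{s-1},\qquad d(y,c_s)\le t_{s-1}+(8\Delta/s)^{1/q}.$$

Since $d(y,\cdot)$ is convex,

$$\rho_s\le\Big(1-\frac2s\Big)\rho_{s-1}+t_{s-1}+\frac2s\Big(\frac{8\Delta}s\Big)^{1/q}.$$

Multiplying by $s(s-1)$ and using $s^{1-1/q}\le N^{1-1/q}$, we obtain

$$s(s-1)\rho_s\le(s-1)(s-2)\rho_{s-1}+N(N-1)\,t_{s-1}+2N\Big(\frac{8\Delta}N\Big)^{1/q}.$$

Add these inequalities for $s=8,\dots,N$. As $\rho_7\le1$, (4.4) yields

$$d(y,x_0)=\rho_N\le\frac{42}{N(N-1)}+\frac\delta3+2\Big(\frac{8\Delta}N\Big)^{1/q}\le\delta.$$

On the other hand, if $y\in\Omega\setminus S(x_0,t_N)$, then $d(y,x_0)\le1\le Mt_N\le Md(x_0,y)$. Hence $x_0$ is $(\delta,M)$-proper. $\square$

By Proposition 3.2, the point $x_0$ is $\epsilon$-BeV for all $\epsilon\in K$ with $\epsilon\not\le\delta e$. This applies, for instance, to the natural cone of $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable, which has no strictly positive functional.

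In the second part of this section, we show that exponential growth is necessary. We construct a compact convex set $Z$ and a map $\pi:Z\to Z$, and then criteria for which $\pi$ produces a fixed gain at an exponentially small loss. The coordinates are arranged in $k$ levels, each damped twice as fast as the preceding one. What is lost by damping is replaced in unused coordinates, much as in Kakutani's fixed-point-free map of the Hilbert ball. A tournament makes it possible to do this in finite dimensions, in the spirit of the bounded time-stamps of Israeli and Li [9].

Fix $q\ge2$ and an integer $k\ge7$, and put

$$\eta=2^{-k},\qquad\kappa=\frac1{12k},\qquad L=2\kappa^{-1/q},\qquad\Sigma=\sum_{s=1}^k\eta^{-s}.$$

Choose $\xi>0$ with $\xi^{q-1}\Sigma\le(\eta/L)^q$. Let $V$ be a tournament given by Lemma 2.3(i) for $n=\lceil\Sigma/\xi\rceil$.

We work in the space $\ell_q(V\cup V^2\cup\dots\cup V^k)$. Its coordinates are indexed by words $\nu$ in the alphabet $V$, and the words of length $|\nu|=s$ form *level $s$*. The word $\nu$ followed by the letter $w$ is written $\nu w$. For the empty word we use the convention $z_\emptyset=1$. Let $Z$ be the set of nonnegative vectors $z$ satisfying

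$$\Big(\sum_{w\in V}z_{\nu w}^q\Big)^{1/q}\le z_\nu\quad(0\le|\nu|<k),\qquad\sum_{|\nu|=s}z_\nu\le\eta^{-s}\quad(1\le s\le k).\tag{4.6}$$

This set is nonempty, compact and convex. Each level of a vector $z\in Z$ has norm at most $1$, so $\|z\|\le k^{1/q}$.

For $z\in Z$, we define $\pi z$ in three steps.

*Rounding.* Let $\tilde z$ be obtained from $z$ by replacing all coordinates smaller than $\xi$ by zero. Since $z_{\nu w}\le z_\nu$, we have $\tilde z\in Z$. The coordinates of $z$ have sum at most $\Sigma$. Hence $\tilde z$ has at most $\Sigma/\xi$ nonzero coordinates, and

$$\|z-\tilde z\|\le(\xi^{q-1}\Sigma)^{1/q}\le\eta/L.\tag{4.7}$$

*Damping.* For $1\le|\nu|\le k$, put $\hat z_\nu=(1-2^{|\nu|}\eta)\tilde z_\nu$. The factors are nonnegative and decrease with the level, so $\hat z\in Z$. Moreover, $\hat z$ vanishes on level $k$.

*Refilling.* Choose a letter $v(z)$ that beats the last letter of every word in the support of $\hat z$. In particular, $\hat z$ vanishes on all words ending in $v(z)$. On these words, put

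$$(\pi z)_{\nu v(z)}=\Big(\hat z_\nu^q-\sum_w\hat z_{\nu w}^q\Big)^{1/q}\qquad(0\le|\nu|<k),$$

and let $\pi z$ agree with $\hat z$ elsewhere. Then $\pi z\ge\hat z$ coordinatewise, and

$$\Big(\sum_w(\pi z)_{\nu w}^q\Big)^{1/q}=\hat z_\nu\qquad(0\le|\nu|<k).\tag{4.8}$$

The coordinates of $\pi z$ on level $s$ have sum at most $(1-\eta)\eta^{-s}+\eta^{-(s-1)}=\eta^{-s}$. Therefore $\pi z\in Z$.

The following lemma supplies the criteria.

**Lemma 4.4.** *For every $x\in Z$ there is a convex, piecewise affine, $L$-Lipschitz function $\phi$ such that*

$$\phi(\pi z)\le\phi(z)+2\eta\quad\forall z\in Z,\qquad\phi(x)-\phi(\pi x)\ge\tfrac14-2\eta.$$

*Proof.* Put $y=\hat x$ and $P_s=\sum_{|\nu|=s}y_\nu^q$. Then $1=P_0\ge P_1\ge\dots\ge P_k=0$. Since $k\kappa<1$, there is a least $r\in\{0,\dots,k-1\}$ with $P_r-P_{r+1}\ge\kappa$. By minimality, $P_r\ge1-r\kappa$.

*Step 1: the functions $\alpha_s$.* For $1\le s\le r$ and $w\in V$, let $y^{s,w}$ be the restriction of $y$ to the words of level $s$ whose last letter belongs to $I(w)$. Put

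$$H_s=\{w\in V:\ \|y^{s,w}\|^q\ge\kappa\}.$$

Apply Lemma 2.3(ii), with $\mu(\{w\})$ equal to the sum of $y_\nu^q$ over the words of level $s$ ending in $w$. It shows that the words of level $s$ whose last letter is outside $H_s$ contribute at most $2\kappa$ to $P_s$. By (4.6), their extensions to level $r$ contribute at most $2\kappa$ to $P_r$.

Call a word of level $r$ *good* if its $s$-th letter belongs to $H_s$ for all $1\le s\le r$. If $r=0$, the empty word is good. We have shown that

$$Q:=\sum_{\nu\text{ good}}y_\nu^q\ge1-3r\kappa\ge\tfrac34.$$

In particular, each $H_s$ is nonempty.

Let $q'=q/(q-1)$. On level $r$, put $a_\nu=y_\nu^{q-1}/Q^{1/q'}$ for good words and $a_\nu=0$ for the others. For shorter words, define recursively $a_\nu=(\sum_wa_{\nu w}^{q'})^{1/q'}$. Set

$$\alpha_s(z)=\sum_{|\nu|=s}a_\nu z_\nu\qquad(0\le s\le r).$$

Then $\alpha_0\equiv1$, and the other $\alpha_s$ are linear functionals of norm $1$. All of them take values in $[0,1]$ on $Z$, and $\alpha_r(y)=Q^{1/q}\ge3/4$. For $s\ge1$, the functional $\alpha_s$ involves only words whose last letter is in $H_s$. Hölder's inequality and (4.8) give

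$$\alpha_s(\pi z)\le\alpha_{s-1}(\hat z)\qquad(z\in Z,\ 1\le s\le r).\tag{4.9}$$

*Step 2: the functions $\beta_s$ and $\phi$.* For a nonnegative vector $u$ with $\|u\|^q\ge\kappa$, let

$$u^*(z)=\|u\|^{-q}\sum_{|\nu|\ge1}u_\nu^{q-1}z_\nu.$$

This linear functional has nonnegative coefficients and norm $1/\|u\|\le\kappa^{-1/q}$. Also, $u^*(z)\ge1$ whenever $z\ge u$. Define

$$\beta_s=\min_{w\in H_s}(y^{s,w})^*\qquad(1\le s\le r).$$

Further, let $\beta_{r+1}=u^*$, where $u$ is the restriction of $\pi x-y$ to level $r+1$. This is allowed because $\|u\|^q=P_r-P_{r+1}\ge\kappa$. Each $\beta_s$ is concave, positively homogeneous and nondecreasing, and depends only on level $s$. By construction,

$$\beta_s(\pi x)\ge1\quad(1\le s\le r+1),\qquad\beta_{r+1}(y)=0.\tag{4.10}$$

Now put

$$\psi_s=\alpha_s-\tfrac12\min\{\alpha_s,\beta_{s+1}\},\qquad\phi=\max_{0\le s\le r}\psi_s.$$

The function $\phi$ is a maximum of finitely many affine functions. Its Lipschitz constant is at most $1+\frac12\kappa^{-1/q}\le L$.

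*Step 3: rounding and damping.* Let $z\in Z$, and write $\gamma_s=\min\{\alpha_s(\tilde z),\beta_{s+1}(\tilde z)\}\in[0,1]$. Then

$$\min\{\alpha_s(\hat z),\beta_{s+1}(\hat z)\}\ge(1-2^{s+1}\eta)\gamma_s.$$

For $s\ge1$, it follows that

$$\psi_s(\hat z)-\psi_s(\tilde z)\le-2^s\eta\,\alpha_s(\tilde z)+2^s\eta\,\gamma_s\le0.$$

For $s=0$, the difference is at most $\eta\gamma_0\le\eta$. Together with (4.7), this gives

$$\phi(\hat z)\le\phi(\tilde z)+\eta\le\phi(z)+2\eta.\tag{4.11}$$

*Step 4: refilling.* We claim that $\psi_s(\pi z)\le\phi(\hat z)$ for $0\le s\le r$.

Suppose first that $s=0$ or $v(z)\notin H_s$. Then $\alpha_s(\pi z)=\alpha_s(\hat z)$ and $\beta_{s+1}(\pi z)\ge\beta_{s+1}(\hat z)$. Hence $\psi_s(\pi z)\le\psi_s(\hat z)$.

Suppose now that $s\ge1$ and $v(z)\in H_s$. By the choice of $v(z)$, no word in the support of $\hat z$ has its last letter in $I(v(z))$. Thus $(y^{s,v(z)})^*(\hat z)=0$, and so $\beta_s(\hat z)=0$. Using (4.9), we get

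$$\psi_s(\pi z)\le\alpha_s(\pi z)\le\alpha_{s-1}(\hat z)=\psi_{s-1}(\hat z).$$

This proves the claim. With (4.11), it gives the first assertion of the lemma.

*Step 5: the gain at $x$.* By (4.10), $\psi_s(\pi x)=\alpha_s(\pi x)/2\le1/2$ for all $s$. By (4.10) and (4.11),

$$\phi(x)\ge\psi_r(y)-2\eta=\alpha_r(y)-2\eta\ge\tfrac34-2\eta.$$

The second assertion follows. $\square$

**Theorem 4.5.** *Let $q\ge2$, let $k\ge7$ be an integer, and put $\delta_k=\frac1{16}(12k^2)^{-1/q}$. There exist integers $n$ and $m$, a nonempty compact convex subset $\Omega$ of the unit ball of $\ell_q^n$, and convex, piecewise affine, $1$-Lipschitz functions $f_1,\dots,f_m$ such that the corresponding Pareto problem has no $(\delta_k,2^{k-5})$-proper solution.*

*Proof.* Let $x^1,\dots,x^m\in Z$ be an $(\eta/L)$-net of $Z$, and let $\phi_1,\dots,\phi_m$ be the functions given by Lemma 4.4 for these points. For $z\in Z$, choose $i$ with $\|z-x^i\|\le\eta/L$, and put $z'=\pi x^i$. Then

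$$\phi_j(z')-\phi_j(z)\le3\eta\quad\forall j,\qquad\phi_i(z)-\phi_i(z')\ge\tfrac14-3\eta.$$

Since $\eta\le1/128$, we have

$$\tfrac14-3\eta>\tfrac7{32}=\tfrac18+2^{k-5}\cdot3\eta.$$

Thus no point of $Z$ is $(1/8,2^{k-5})$-proper for $(\phi_1,\dots,\phi_m)$. With $R=k^{1/q}$, set $\Omega=Z/R$ and $f_j(x)=\phi_j(Rx)/(LR)$. The result follows because $1/(8LR)=\delta_k$. $\square$

These problems are $(q,2)$-regular, with $\omega=\|\cdot\|^q$. Hence the exponent $q/2$ in Theorem 4.3 cannot be lowered for any $q\ge2$.

In the last part of this section, we combine the two bounds.

**Definition 4.6.** Let $X$ be a Banach space. A convex problem (VOP) on $X$ is called *normalized* if $\Omega$ is contained in the closed unit ball of $X$ and

$$f(x)-f(y)\le\|x-y\|\,e\qquad\forall x,y\in\Omega.$$

Here $Y$, $K$ and $e$ are arbitrary, subject to the assumptions of Section 2. We denote by $M_X(\delta)\in[0,\infty]$ the infimum of the numbers $M$ for which every normalized problem on $X$ has a $(\delta,M)$-proper solution.

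In the Pareto case, the displayed condition says that every criterion is $1$-Lipschitz. The function $M_X$ is nonincreasing.

**Theorem 4.7.** (i) *If $X$ is superreflexive, then $M_X(\delta)<\infty$ for every $\delta>0$.*

(ii) *There is an absolute constant $c>0$ such that $\log M_X(\delta)\ge c/\delta$ for every infinite-dimensional Banach space $X$ and all sufficiently small $\delta>0$.*

(iii) *Let $X$ be an infinite-dimensional $L^p$ space, $1<p<\infty$, and put $q=\max\{p,2\}$. There are constants $c_p,C_p>0$ such that, for all sufficiently small $\delta>0$,*

$$c_p\,\delta^{-q/2}\le\log M_X(\delta)\le C_p\,\delta^{-q/2}\sqrt{\log(1/\delta)}.$$

*The lower bounds in (ii) and (iii) remain valid if only Pareto problems with finitely many criteria and finite-dimensional compact feasible sets are admitted.*

*Proof.* Suppose that $J$ embeds $W$ in $X$ with distortion $D$. A normalized problem $(\Omega,f)$ on $W$ gives the normalized problem $(J\Omega,\,D^{-1}f\circ J^{-1})$ on $X$. Hence

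$$M_W(\delta)\le M_X(\delta/D).\tag{4.12}$$

In a normalized problem we have $d(x,y)\le\|x-y\|$. If the norm satisfies (2.2), the problem is therefore $(q,\Lambda)$-regular with $\omega=\|\cdot\|^q$. Theorem 4.3 and Theorem 2.2(i) give the upper bound in (iii). Theorem 4.3, Theorem 2.2(ii) and (4.12) give (i).

For small $\delta$, the integer $k=\lfloor(16\delta)^{-q/2}/\sqrt{12}\rfloor$ is at least $7$ and satisfies $\delta\le\delta_k$. By Theorem 4.5, $M_{\ell_q^n}(\delta)\ge2^{k-5}$ for some $n$. Taking $q=2$ and using Theorem 2.2(iii) and (4.12), we obtain (ii). This also gives the lower bound in (iii) for $p\le2$. For $p>2$, take $q=p$ and use the fact that $X$ contains every $\ell_p^n$ isometrically. All the problems used here are copies of those in Theorem 4.5, which proves the last assertion. $\square$

For an infinite-dimensional Hilbert space $H$, the proof gives the explicit estimates

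$$2^{\,1/(56\delta)-6}\le M_H(\delta)\le\exp\Big(\frac{216}\delta\sqrt{\log\frac{12}\delta}\Big)\qquad\Big(0<\delta\le\frac1{392}\Big).$$

Among Banach lattices, the hypothesis of part (i) is also necessary.

**Corollary 4.8.** *A Banach lattice $X$ satisfies $M_X(\delta)<\infty$ for all $\delta>0$ if and only if it is superreflexive.*

*Proof.* Sufficiency is Theorem 4.7(i). For necessity, let $g_1,\dots,g_n$ be the vertices of the polytope $G_m$ in Example 3.4. The map $f(x)=\sum_ix_ig_i$ on the standard simplex of $\ell_1^n$ defines a normalized problem with image $G_m$. Thus $M_{\ell_1^n}(1/4)\ge m/4-1$. If $X$ is not superreflexive, Theorem 2.2(iv) and (4.12) give a number $D$ with $M_X(1/(4D))\ge m/4-1$ for all $m$. $\square$

**Remark 4.9.** The image of a normalized problem on a Hilbert space can contain any prescribed points $y^1,\dots,y^n$ of the cube $[0,1]^m$. Indeed, for orthonormal vectors $b_1,\dots,b_n$, the functions $f_j(x)=\max_iy^i_j\langle b_i,x\rangle$ are convex and $1$-Lipschitz, and $f(b_i)=y^i$.

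It follows that the convexity of $\Omega$ cannot be dropped from Theorem 4.7(i). Take $\Omega=\{b_1,\dots,b_n\}$, and let the points $y^i\in G_m$ form a $(1/m)$-net of $G_m$ in the maximum norm. By Example 3.4, each feasible point admits a gain of at least $1/2-2/m$ at a loss of at most $2/m$.

**Remark 4.10.** Two questions are left open. We do not know whether the factor $\sqrt{\log(1/\delta)}$ in Theorem 4.7(iii) is necessary, or whether Corollary 4.8 extends to all Banach spaces.
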